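# A NEWTON-CG METHOD OF NEARLY CUBIC TOTAL COST FOR THE ADDITIVE CONSTANT PROBLEM IN MULTIDIMENSIONAL SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi modelled the additive constant problem as a convex matrix projection and proved that a semismooth Newton method converges quadratically once it is near the solution. We give a global result with a bound on the total work. For every symmetric $n\times n$ input, a randomized path-following Newton-CG method attains error $\epsilon$ relative to the input norm, with probability at least $1-\epsilon$, in $n^3\log^{O(1)}(n/\epsilon)$ operations of exact real arithmetic. Only ordinary matrix multiplication is used. Up to logarithms, this is the cost of a single iteration of Qi's method, and it saves a factor $\sqrt n$ over the accelerated gradient bound. For every matrix multiplication exponent $\omega\in(2,3]$ we obtain an exponent strictly below $\omega+\frac12$. The same bounds hold for the nearest Euclidean distance matrix problem. Finally, an exponent below 3 at inverse polynomial accuracy would imply subcubic Boolean matrix multiplication.

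**Key words.** Euclidean distance matrix, additive constant problem, Newton-CG method, global complexity, randomized low-rank update.

**AMS subject classifications.** 90C22, 90C25, 90C60, 68W20

## 1. Introduction

Classical multidimensional scaling takes one spectral decomposition. Repairing a non-Euclidean distance matrix by least squares appears to be much more expensive, because the standard methods need a new decomposition at every iteration. We show that, with ordinary matrix multiplication, the worst-case cost of the repair exceeds that of one decomposition only by logarithmic factors.

**1.1. The problem and Qi's theorem.** Let $\mathcal S^n$ be the space of symmetric matrices with the Frobenius norm $\|\cdot\|$. Let $\mathbf e$ be the all-ones vector, $J:=I-\mathbf e\mathbf e^T/n$, and $\mathcal K^n_-:=\{Y\in\mathcal S^n: JYJ\preceq0\}$. Let $V$ consist of the first $n-1$ columns of the Householder reflection sending $\mathbf e$ to $-\sqrt n\,\mathbf e_n$. Then $V^TV=I$, $VV^T=J$, and a product of $V$ or $V^T$ with a vector costs $O(n)$. Given $\widehat D\in\mathcal S^n$ and $U\in\{V,I_n\}$, consider

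$$\min\ \tfrac12\|Y-\widehat D\|^2\quad\text{s.t.}\quad Y\in\mathcal K^n_-,\quad U^T\operatorname{diag}(Y)=0,\tag{1}$$

with solution $Y^*$. For $U=V$ the diagonal must be constant. This is Qi's model of the additive constant problem (ACP) [16, Eq. (8)], and the constant is $-Y^*_{11}$. For $U=I_n$ it is the nearest Euclidean distance matrix problem [6, 15].

The main result of [16] (Props. 4.1 and 4.2) states that all generalized Hessians of the dual of ACP are positive definite, and hence that semismooth Newton converges quadratically from points sufficiently close to the dual solution. It gives no bound on the work needed to find such a point.

**1.2. Our result and relevant research.** We count exact operations on real numbers. A comparison, a scalar elementary function and a Gaussian sample each count as one operation. The notation $\widetilde O$ hides a fixed power of $\log(n/\epsilon)$. Suppose $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, where $2<\omega\le3$, and put

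$$\theta:=\frac{\omega-2}{\min\{2,\,2\omega-3\}}<\omega-2.\tag{2}$$

Theorem 4.4 computes the primal and dual solutions of (1) to within $\epsilon\|\widehat D\|$, with probability at least $1-\epsilon$, in $\widetilde O(n^{5/2+\theta})$ operations. No starting point, spectral gap, rank bound or strict complementarity is assumed.

The best earlier bound we know is $\widetilde O(n^{\omega+1/2})$. The problem has condition number $O(n)$ (see [2, Sect. 3.2] for the distance map, and Prop. 2.1 below). Nesterov's method [12] therefore needs $O(\sqrt n\log(n/\epsilon))$ cone projections. The exponents of $n$ compare as follows.

| Multiplication | Accelerated gradient | Theorem 4.4 |
|---|---|---|
| ordinary, $\omega=3$ | $3.5$ | $3$ |
| $\omega=2.372$ | $2.872$ | $2.714$ |
| $\omega\downarrow 9/4$, as in the preprint [14] | $11/4$ | $8/3$ |

Our power of the logarithm is larger, so the gain is asymptotic. It holds whenever $\log(1/\epsilon)=n^{o(1)}$.

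Several ingredients have precedents. Our path analysis is a self-concordance argument [13]. Dai, Diao, Liu and Zhang [3] used the same smoothing to obtain $O(\sqrt n\log(1/\epsilon))$ Newton iterations for linear semidefinite programs (SDPs). Jiang et al. [9] maintain an SDP slack matrix by low-rank updates. Song and Zhang [17] combine slack maintenance with randomized gradient and Hessian estimates, obtaining essentially $n^\omega+n^2m^{3/2}$ operations for $m$ constraints; see [18] for a further improvement. Those results concern linear objectives, and the usual conversion of (1) to a linear SDP has $m$ of order $n^2$. We also use contour integrals for matrix functions [7], randomized range finding [8], the deflation idea of Hutch++ [11], and the estimation of differences along a binary tree from dynamic trace estimation [5, 20].

**1.3. The approach and organization of the paper.** We follow a path of smoothed problems for $\widetilde O(\sqrt n)$ steps. The gradient at each step depends on a matrix $X$ that is too expensive to form. We store a random approximation of $X$ and update it using $\widetilde O(\sqrt n)$ matrix-vector products per step on average.

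The difficulty is that an error which is harmless when made may become large after the local norm changes. The update (14)–(15) transports old errors to the new norm. It is designed for the sum of the Frobenius and log-determinant metrics that the quadratic objective produces.

Sect. 2 studies the smoothed dual, and Sect. 3 constructs the updates. Sect. 4 contains the method and the main theorem. Sect. 5 gives an application to locally linear embedding (LLE) and the reduction from matrix multiplication. Sect. 6 concludes.

## 2. Preliminaries and Basic Results on the Smoothed Dual

We write $\|\cdot\|_2$ for the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\circ$ for the Hadamard product, and $\|h\|_H:=(h^THh)^{1/2}$. The relation $P\asymp Q$ means $cQ\preceq P\preceq CQ$ with absolute constants $c,C>0$. An approximation $\widetilde G$ of $G\succ0$ has *relative error* $\alpha$ if $\|G^{-1/2}\widetilde GG^{-1/2}-I\|_2\le\alpha$.

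Define $\rho(E)^2:=\sum_i\min\{\sigma_i(E)^2,1\}$. Weyl's inequalities give

$$\rho(E_1+E_2)^2\le\operatorname{rank}E_1+\|E_2\|^2.\tag{3}$$

Throughout, $n\ge3$, $0<\epsilon\le\frac12$, and $L:=\lceil c_0\log_2(n/\epsilon)\rceil$ for a sufficiently large absolute constant $c_0$. The constants in our error estimates do not depend on $c_0$, so $L$ may be assumed large compared with all of them.

**2.1. The smoothed dual equation.** For a vector $u$ and $\nu\ge0$, let

$$W:=\widehat D-\operatorname{Diag}(Uu),\qquad A:=-V^TWV,\qquad X(u,\nu):=\tfrac12\big(A+(A^2+4\nu I)^{1/2}\big),$$

$$Y(u,\nu):=W-JWJ-VX(u,\nu)V^T,\qquad F(u,\nu):=-U^T\operatorname{diag}Y(u,\nu).\tag{4}$$

The Gaffke–Mathar formula [6] says that the projection of $W$ onto $\mathcal K^n_-$ is $W-(JWJ)_+$, where the subscript denotes the positive semidefinite part. This projection equals $Y(u,0)$. For $U=V$, the equation $F(u,0)=0$ is Qi's dual equation after a linear change of variables.

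Put $\mathcal B(X):=U^T\operatorname{diag}(VXV^T)$, $b:=U^T\operatorname{diag}(\widehat D-J\widehat DJ)$ and

$$R:=I-\mathcal B\mathcal B^*=U^T(I-J\circ J)U=U^T\Big(\frac2nI-\frac{\mathbf e\mathbf e^T}{n^2}\Big)U\succeq\frac1nI.$$

Then $F=Ru-b+\mathcal B(X)$. For $\nu>0$ we have $X\succ0$ and $X-\nu X^{-1}=A$. Differentiation gives

$$\dot X=\Omega(\mathcal B^*\dot u+\dot\nu X^{-1}),\qquad\text{where }\ \Omega^{-1}(N):=N+\nu X^{-1}NX^{-1}.\tag{5}$$

In an eigenbasis of $X$, with eigenvalues $x_a$, the operator $\Omega$ multiplies entry $(a,b)$ by $x_ax_b/(x_ax_b+\nu)$. Hence the Newton matrix satisfies

$$H:=\partial_uF=R+\mathcal B\Omega\mathcal B^*,\qquad I/n\preceq H\preceq I.\tag{6}$$

**Proposition 2.1.** *For each $\nu\ge0$, $F(\cdot,\nu)$ has a unique zero $u(\nu)$, and $\|u-u(\nu)\|\le n\|F(u,\nu)\|$ for all $u$. Let $u^*:=u(0)$ and $u_{\rm in}(\nu):=-(n-1)\sqrt{\nu/n}\,U^T\mathbf e$. Then*

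$$\|u(\nu)-u^*\|\le n\sqrt{n\nu},\qquad\|u(\nu)-u_{\rm in}(\nu)\|\le n\|\widehat D\|,\qquad\|Y(u,\nu)-Y^*\|\le\|u-u^*\|+\sqrt{n\nu}.$$

*Proof.* Comparing eigenvalues gives $\|X(u,\nu)-X(u,0)\|\le\sqrt{n\nu}$. By (6), and by a limit when $\nu=0$, the map $F(\cdot,\nu)$ is 1-Lipschitz and strongly monotone with modulus $1/n$. This proves the first assertion and the first displayed bound.

Since $0\preceq\Omega\preceq I$, the maps $A\mapsto X$ and $W\mapsto Y$ are nonexpansive. The optimality conditions of (1) give $Y^*=Y(u^*,0)$, and the third bound follows.

Suppose $\widehat D=0$ and $u=u_{\rm in}(\nu)$. Then $X=\sqrt\nu I$ if $U=V$, and $X=\sqrt{\nu/n}\,I$ if $U=I_n$. In both cases $F=0$. For general data, nonexpansiveness gives $\|F(u_{\rm in}(\nu),\nu)\|\le\|\widehat D\|$, which proves the second bound. □

**2.2. Variation along curves.** For a piecewise smooth curve $z=(u,\nu)$ with $\frac12\le\nu\le1$, define its *speed* as $v:=\|\dot u\|_{H(z)}+\sqrt{2n}\,|\dot\nu|$ and its *length* as the integral of $v$.

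**Proposition 2.2.** *Let $(X,H)$ and $(X',H')$ belong to the endpoints of a curve of length $\ell$.*

*(i) $\|X'-X\|\le\ell$ and $e^{-O(\ell)}H\preceq H'\preceq e^{O(\ell)}H$.*

*(ii) If $g>0$ is smooth on $(0,\infty)$ and $|xg'(x)|\le g(x)$, then the eigenvalues $\gamma_i$ of $g(X)^{-1}g(X')$ satisfy $\sum_i\ln^2\gamma_i\le2\ell^2$.*

*(iii) The matrix $T:=X'^{-1/2}X^{1/2}$ satisfies $\rho(T-I)=O(\ell)$. If $\ell\le1$, then $\|T-I\|=O(\ell)$.*

*Proof.* In this proof $X$ moves along the curve, starting at $X_0$. Put $s:=\|X^{-1/2}\dot XX^{-1/2}\|$. We have

$$\langle X^{-1},\Omega X^{-1}\rangle=\sum_a(x_a^2+\nu)^{-1}\le2n.\tag{7}$$

So (5) gives $\|\dot X\|^2+\nu s^2=\langle\dot X,\Omega^{-1}\dot X\rangle\le v^2$. Thus $\|\dot X\|\le v$ and $s\le\sqrt2v$. Also $-sX\preceq\dot X\preceq sX$ and $|\dot\nu|/\nu\le v$. Hence $X$ and $\nu$, and therefore $\Omega$ and $H$, change by factors $e^{O(\ell)}$. This proves (i).

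For (ii), let $G=g(X)$. In an eigenbasis of $X$, the entry $\dot G_{ab}$ is $\dot X_{ab}$ times the divided difference of $g$ at $x_a,x_b$. The hypothesis implies

$$\frac{|g(x)-g(y)|}{\sqrt{g(x)g(y)}}=2\sinh\Big|\tfrac12\ln\frac{g(x)}{g(y)}\Big|\le2\sinh\Big|\tfrac12\ln\frac xy\Big|=\frac{|x-y|}{\sqrt{xy}}.$$

Therefore $\|G^{-1/2}\dot GG^{-1/2}\|\le s$. The integral of the left side is at least the Riemannian distance between the endpoints, which is $(\sum_i\ln^2\gamma_i)^{1/2}$ [1, Thm. 6.1.6].

For (iii), let $T=X^{-1/2}X_0^{1/2}$. Then $\dot T=KT$, where, in an eigenbasis of $X$,

$$K_{ab}=-\frac{\dot X_{ab}}{\sqrt{x_a}(\sqrt{x_a}+\sqrt{x_b})}.$$

So $\|K\|\le s$, and Gronwall's inequality gives $\|T-I\|\le e^{\sqrt2\ell}-1$.

To treat large $\ell$, let $\Pi$ be the orthogonal projector onto the graph of $T$. This subspace has the orthonormal basis $Q=\binom IT(I+T^TT)^{-1/2}$. The derivative $\dot\Pi$ is $(I-\Pi)\operatorname{Diag}(0,K)\Pi$ plus its transpose, so $\|\Pi-\Pi_0\|=O(\ell)$. With $D:=T-I$, the identity $[-I,\ I]\Pi_0=0$ gives

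$$\|D(I+T^TT)^{-1/2}\|=\|[-I,\ I](\Pi-\Pi_0)Q\|=O(\ell).$$

Since $I+T^TT\preceq3I+2D^TD$, the square of the left side is at least $\sum_i\sigma_i(D)^2/(3+2\sigma_i(D)^2)\ge\rho(D)^2/5$. □

We will use two consequences.

**(R1)** Suppose $\|h\|_{H}\le L^{-3}$, where $H=H(u,\nu)$. By (i), the length $\ell(\tau)$ of the segment from $(u,\nu)$ to $(u+\tau h,\nu)$ obeys $\ell'\le e^{O(\ell)}L^{-3}$. Thus $\ell(1)=O(L^{-3})$. Integrating the Jacobian along the segment gives $\|F(u+h,\nu)-F(u,\nu)-Hh\|_{H^{-1}}=O(L^{-6})$.

**(R2)** On the *central path* $(u(\nu),\nu)$ we have $Hu'(\nu)=-\mathcal B\Omega X^{-1}$. By (6) and (7), $\|u'(\nu)\|_H\le\sqrt{2n}$. The arc between $\nu$ and $\nu'$ therefore has length $O(\sqrt n\,|\nu-\nu'|)$.

**2.3. An explicit substitute for the Newton matrix.** For $P,Q\in\mathcal S^{n-1}$ define

$$\Gamma(P,Q):=U^T\big((VPV^T)\circ(VQV^T)\big)U.$$

This costs $O(n^2)$ operations. We have $h^T\Gamma(P,Q)h=\operatorname{Tr}(PNQN)$ with $N=\mathcal B^*h$. On positive semidefinite matrices, $\Gamma$ is symmetric and monotone in its two arguments, and $\operatorname{Tr}\Gamma(P,Q)\le\|Q\|_2\operatorname{Tr}P$.

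For integers $|j|\le L$ put

$$g_j(x):=\frac x{x+2^j},\qquad f_j(x):=\frac1{x+x^{-1}+2^j}.$$

All these functions satisfy the hypothesis of Prop. 2.2(ii).

**Proposition 2.3.** *If $\frac12\le\nu\le1$ and the spectrum of $X$ lies in $[2^{-L},2^L]$, then*

$$H\preceq R+6\sum_{|j|\le L}\Gamma\big(g_j(X),g_{-j}(X)\big)\preceq O(L)H.$$

*Proof.* We have $g_j(x)g_{-j}(y)=xy/(xy+1+2^{-j}x+2^jy)\le xy/(xy+\nu)$. If $2^j\le x\le2^{j+1}$, the denominator is at most $2xy+3\le6(xy+\nu)$. Now compare the quadratic forms entrywise in an eigenbasis of $X$. □

## 3. Low-Rank Updates

Put $\mathsf M(k):=n^2\min\{k,n\}^{\omega-2}$. By splitting into square blocks, a matrix product with dimensions $n,n,k$ in any order costs $O(\mathsf M(k))$ for $k\le n$. So does finding, in factored form, the orthogonal projector onto the span of $k$ vectors [10]. We call a matrix *accessible* if its product with any $k\le n$ columns costs $\widetilde O(\mathsf M(k))$.

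For $X\succ0$ define the invertible operator

$$\mathcal G_X(N):=N+X^{-1/2}NX^{-1/2}.\tag{8}$$

It multiplies entry $(a,b)$ by $1+(x_ax_b)^{-1/2}$. Consequently $\mathcal G_X^{-2}\preceq\Omega$ when $\nu\le1$.

**Proposition 3.1.** *Let $0\le\nu\le1$. Let $X$ be symmetric, of order at most $n$, with spectrum in $[2^{-L},2^L]$. Suppose we have stored $A=X-\nu X^{-1}$ and preconditioners*

$$P_j\asymp(X+\nu X^{-1}+2^jI)^{-1},\qquad|j|\le L.$$

*Let $g$ be holomorphic on $\operatorname{Re}\zeta>0$, real on $(0,\infty)$, and bounded by $2^{O(L)}$ where $2^{-L-2}\le|\zeta|\le2^{L+2}$ and $|\arg\zeta|\le1$.*

*(i) The stored data determine an accessible symmetric matrix within $2^{-L^2}$ of $g(X)$.*

*(ii) $\|\mathcal G_X^{-1}N\|_2=O(L^2)\|N\|_2$. If a symmetric $N$ is given in factored form of rank $k$, then $\mathcal G_X^{-1}N$ can be formed with error $2^{-L^2}\|N\|$ at cost $\widetilde O(\mathsf M(k))$.*

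*(iii) Without preconditioners, $g(X)$ can be formed with error $2^{-L^2}$ at cost $\widetilde O(n^\omega)$.*

*Proof.* Let $\mathcal C$ be the boundary of the rectangle $|\operatorname{Re}w|\le(L+1)\ln2$, $|\operatorname{Im}w|\le\frac12$. Put $\zeta=e^w$ and $K(w):=(\zeta-\nu/\zeta)I-A$. The eigenvalues of $K(w)$ are $(\zeta-x_a)(1+\nu/(\zeta x_a))$. Within distance $\frac14$ of $\mathcal C$ we have $|\arg\zeta|\le\frac34$ and $|w-\ln x_a|\ge\frac14$. There the moduli of these eigenvalues are comparable to

$$(|\zeta|+x_a)\Big(1+\frac\nu{|\zeta|x_a}\Big)=x_a+\frac\nu{x_a}+|\zeta|+\frac\nu{|\zeta|}.\tag{9}$$

Hence $\Phi(w):=(2\pi i)^{-1}(\zeta+\nu/\zeta)K(w)^{-1}$ has spectral norm $O(1)$ there.

Inside $\mathcal C$, the $a$th eigenvalue of $K(w)$ vanishes only at $w=\ln x_a$, and its derivative is $\zeta+\nu/\zeta$. The residue theorem gives

$$g(X)=\oint_{\mathcal C}g(e^w)\Phi(w)\,dw,\qquad\mathcal G_X^{-1}N=\oint_{\mathcal C}\oint_{\mathcal C}\frac{\Phi(w)N\Phi(w')}{1+e^{-(w+w')/2}}\,dw\,dw'.$$

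The last denominator has real part at least 1, and $\mathcal C$ has length $O(L)$. This proves the norm bound in (ii).

Cut $\mathcal C$ into $O(L)$ segments of length at most $\frac18$. By analyticity, Gauss quadrature converges geometrically on each, so $O(L^2)$ nodes per segment give the required accuracy. Inverting $K(w)$ at the nodes proves (iii).

For (i) and (ii), it remains to apply $K^{-1}$ at a node without forming it. Choose $P=P_j$ with $2^j\asymp|\zeta|+\nu/|\zeta|$. By (9), the singular values of $P^{1/2}KP^{1/2}$ lie between two positive absolute constants. For a small absolute constant $\gamma>0$, the series

$$K^{-1}=\gamma\sum_{q\ge0}(I-\gamma PK^*PK)^qPK^*P$$

therefore has remainder $2^{O(L)}(1-c)^q$ after $q$ terms. Truncation after $O(L^2)$ terms gives a fixed matrix that is accessible, as are its transpose and conjugate. Finally, take real symmetric parts. □

The proposition applies to $x$, $x^{-1/2}$, $(x+2^j)^{\pm1/2}$, $g_j$, $f_j$, $g_j^{\pm1/2}$ and $f_j^{\pm1/2}$. For the last four families, note that $1/g_j$ and $1/f_j$ have positive real part on the right half-plane.

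We next recall the range finder of [8]. Let $S$ be a standard Gaussian matrix with $k=16r$ columns, where $r\ge2L$. For a fixed matrix $C$ and a fixed $Q$ with $r$ orthonormal columns, each of the following holds with probability $1-O(e^{-L})$:

$$\|CS\|_2\le\|C\|+5\sqrt r\|C\|_2,\qquad\sigma_r(Q^TS)\ge2\sqrt r,\qquad\big|\operatorname{Tr}C(SS^T/k-I)\big|=O\big(\|C\|\sqrt{L/k}\big).\tag{10}$$

These are [8, Props. 10.1, 10.3], [4, Thm. II.13] and the Hanson–Wright inequality [19, Thm. 6.2.1].

Split a symmetric matrix as $E=E_1+E_2$, where $E_1$ retains the $r$ eigenvalues of largest modulus, with eigenvectors $Q$. Let $\Pi$ project onto the range of $ES$. Since $E_1=E_1S(Q^TS)^\dagger Q^T$, we have

$$(I-\Pi)E=(I-\Pi)\big(E_2-E_2S(Q^TS)^\dagger Q^T\big).$$

The last term has rank at most $r$. So (10) yields

$$\|(I-\Pi)E\|_2\le4\|E_2\|_2+\|E_2\|/\sqrt r,\qquad\|(I-\Pi)E\|\le2\|E_2\|+3\sqrt r\|E_2\|_2.\tag{11}$$

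**Proposition 3.2.** *Let $G,G'\succ0$ have order at most $n$, and let $G'^{\pm1/2}$ be accessible. Suppose all but at most $r\ge1$ eigenvalues of $G^{-1}G'$ lie in $[e^{-\delta},e^\delta]$, where $L^{-3}\le\delta\le1$. From a stored approximation $\widetilde G$ of $G$ with relative error $\alpha\le\frac12$, we can form one of $G'$ with relative error $\alpha+O(\delta)$. The cost is $\widetilde O(\mathsf M(r))$ and the failure probability is $O(e^{-L})$.*

*Proof.* Increase $r$ to $2L$ if necessary. Let $M:=G'^{-1/2}\widetilde GG'^{-1/2}-I$. By the minimax principle, $\sigma_{r+1}(M)\le\alpha+O(\delta)$.

Apply (11) to $E=M^q$ with $q=\lceil L/\delta\rceil$, or take $\Pi=I$ if $16r$ exceeds the order of $M$. Jensen's inequality gives $\|Mh\|^q\le\|M^qh\|$ for unit vectors $h$. Therefore

$$\|(I-\Pi)M\|_2\le\|(I-\Pi)M^q\|_2^{1/q}\le(4+\sqrt n)^{1/q}\sigma_{r+1}(M)\le\alpha+O(\delta).$$

Set $\widetilde G':=\widetilde G-G'^{1/2}(\Pi M+M\Pi-\Pi M\Pi)G'^{1/2}$. Then $G'^{-1/2}\widetilde G'G'^{-1/2}-I=(I-\Pi)M(I-\Pi)$. □

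Relative approximations suffice for the Newton matrix. The gradient needs a finer estimate.

**Proposition 3.3.** *Let $E\in\mathcal S^{n-1}$ be accessible, with $\rho(E)\le d$ for an integer $d\ge1$. At cost $\widetilde O(\mathsf M(d\sqrt n))$ we can find a symmetric $\widehat E$, in factored form of rank $\widetilde O(d\sqrt n)$, with the following property. For every fixed symmetric $N$ with $\|N\|\le1$, each of the bounds*

$$\|\widehat E-E\|_2=O(L^{-7}),\qquad|\langle N,\widehat E-E\rangle|=O(L^{-6}n^{-1/2})$$

*holds with probability $1-O(e^{-L})$.*

*Proof.* Put $r=L^7d\lceil\sqrt n\rceil$ and $k=16r$. If $k\ge n-1$, form $\widehat E=E$. Otherwise $d\le\sqrt n$, so $r\ge d^2+2L$. From $\rho(E)\le d$ we get $\sigma_{r+1}(E)\le d/\sqrt r<1$ and $\|E_2\|\le d$. By (11), the residual $E':=(I-\Pi)E$ satisfies $\|E'\|=O(d)$ and $\|E'\|_2=O(d/\sqrt k)$.

Draw a new Gaussian $S$ with $k$ columns, and let $\widehat E$ be the symmetric part of $\Pi E+E'SS^T/k$. Its error is the symmetric part of $E'(SS^T/k-I)$. By (10), the spectral norm of the error is at most

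$$\|E'S\|_2\|S\|_2/k+\|E'\|_2=O(d\sqrt n/k).$$

The last bound in (10), with $C=NE'$ and $\|C\|\le\|E'\|_2$, gives $|\langle N,\widehat E-E\rangle|=O(d\sqrt L/k)$. □

## 4. Newton-CG Method

The iterates will stay in the neighborhoods

$$\mathcal N(\nu):=\{u:\ \|u-u(\nu)\|_{H(u(\nu),\nu)}\le L^{-3}\sqrt\nu\}.$$

Multiplying $\widehat D$, $u$ and $\sqrt\nu$ by a common positive factor multiplies $X$, $Y$ and $F$ by that factor and leaves $H$ unchanged. It therefore suffices to describe a *phase* that takes $\nu$ from $1$ to $\frac12$. Put

$$\bar t:=L^5\lceil\sqrt n\rceil,\qquad\nu_t:=1-\frac t{2\bar t},\qquad\lambda:=n^{2\theta-1}\in[1/n,1].$$

Write $X_t:=X(u_t,\nu_t)$ and $\mathcal G_t:=\mathcal G_{X_t}$. At step $t$ we store approximations $\widetilde X_t$, $\widetilde g_{j,t}$, $\widetilde f_{j,t}$ of $X_t$, $g_j(X_t)$, $f_j(X_t)$. We also store

$$\widetilde H_t:=2R+12\sum_{|j|\le L}\Gamma(\widetilde g_{j,t},\widetilde g_{-j,t})\tag{12}$$

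and approximations $\widetilde P_{j,t}$ of

$$P_{j,t}:=\big(\widetilde H_t+(\lambda+2^j)I\big)^{-1},\qquad|j|\le L.\tag{13}$$

**Algorithm 4.1.** PHASE$(u,\nu)$.

**(S.0)** Divide $\widehat D$ and $u$ by $\sqrt\nu$. Set $u_0:=u$ and $t:=0$. Compute the stored matrices by Prop. 3.1(iii), (12) and direct inversion. Go to (S.4).

**(S.1)** Let $d$ be the largest power of two dividing $t$, and let $p:=t-d$. Obtain $\widetilde g_{j,t},\widetilde f_{j,t}$ from $\widetilde g_{j,p},\widetilde f_{j,p}$ by Prop. 3.2, with $r=d^2$ and $\delta=O(L^{-3})$.

**(S.2)** Apply Prop. 3.3 to

$$E_t:=X_t-X_p+X_p^{-1/2}\widetilde X_pX_p^{-1/2}-X_t^{-1/2}\widetilde X_pX_t^{-1/2},\tag{14}$$

and set

$$\widetilde X_t:=\widetilde X_p+\mathcal G_t^{-1}\widehat E_t.\tag{15}$$

**(S.3)** Form $\widetilde H_t$. Obtain $\widetilde P_{j,t}$ from $\widetilde P_{j,p}$ by Prop. 3.2, with $r=O(L^3d^2/\lambda)$ and $\delta=O(L^{-2})$.

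**(S.4)** Use CG, preconditioned by $\widetilde P_{-L,t}$, to solve

$$\widetilde H_t\,\Delta u=-\big(Ru_t-b+\mathcal B(\widetilde X_t)\big)$$

with residual at most $2^{-L}$. Set $u_{t+1}:=u_t+\Delta u$ and increase $t$ by one. If $t<\bar t$, go to (S.1). Otherwise undo the scaling and return $u_{\bar t}$.

All matrix functions are applied through Prop. 3.1. Functions of $X_t$ use the preconditioners $\widetilde f_{j,t-1}$, and functions of $X_p$ use $\widetilde f_{j,p}$. In (S.3) the proposition is used with $\nu=0$, the matrix $\widetilde H_t+\lambda I$ and the preconditioners $\widetilde P_{j,t-1}$. Every update draws fresh Gaussian matrices. The constants in $r$ and $\delta$ are the absolute constants supplied by the next proof.

**Proposition 4.2.** *Suppose $u\in\mathcal N(\nu)$ and $\|\widehat D\|\le4n^2\sqrt\nu/\epsilon$. With probability $1-O(n^2L^{10}e^{-L})$, Alg. 4.1 returns a point of $\mathcal N(\nu/2)$.*

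*Proof.* Work in the units of (S.0). Let $z_t=(u_t,\nu_t)$, and mark with $\circ$ all objects evaluated at $z_t^\circ=(u(\nu_t),\nu_t)$. These objects are not random. Define

$$\mathcal R_s:=(H_s^\circ)^{-1/2}\mathcal B(\mathcal G_s^\circ)^{-1},\qquad0\le s<\bar t.$$

By (6) and $\mathcal G_X^{-2}\preceq\Omega$, we have $\mathcal R_s\mathcal R_s^*\preceq I$. Thus $(\mathcal R_sZ)_i=\langle N_{s,i},Z\rangle$ for deterministic symmetric matrices with $\|N_{s,i}\|\le1$.

Put $Z_t:=\mathcal G_t(\widetilde X_t-X_t)$. Let $w_t$ be one plus the number of ones in the binary expansion of $t$. Then $w_t\le L$, and $w_t=w_p+1$ for $t\ge1$. We prove the following by induction, assuming that none of the probabilistic estimates fails.

- **(A)** $u_t\in\mathcal N(\nu_t)$.
- **(B)** $\widetilde g_{j,t}$ and $\widetilde f_{j,t}$ have relative error $O(w_tL^{-3})$.
- **(C)** $\|Z_t\|_2=O(w_tL^{-7})$, and $|\langle N_{s,i},Z_t\rangle|=O(w_tL^{-6}n^{-1/2})$ for all $s,i$.
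- **(D)** $\widetilde P_{j,t}$ has relative error $O(w_tL^{-2})$.

Assume (A) through step $t$ and (B)–(D) before step $t$.

*Spectra and accuracy.* Prop. 2.1 and (A) give $\|A(u_t)\|=O(n^3/\epsilon)$, so the spectrum of $X_t$ lies in $[2^{-L},2^L]$. In particular, (B)–(D) hold at $t=0$.

Prop. 3.1 replaces each matrix function by a matrix within $2^{-L^2}$ of it, fixed before the Gaussian matrices of that update are drawn. The matrix $M$ of Prop. 3.2, the matrix $E_t$ and the update formulas each involve a bounded number of factors of norm $2^{O(L)}$. Hence the randomized procedures are applied to fixed symmetric matrices within $2^{-L}$ of $M$ and $E_t$. Forming the updates adds at most $2^{-L}$ to the quantities in (B)–(D). These errors fit within the increments below, and we omit them from the formulas.

Let $t\ge1$. Join $z_p,z_p^\circ,z_t^\circ,z_t$ by two segments and an arc of the central path. By (R1) and (R2), this curve has length

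$$\ell=O(L^{-3}d).\tag{16}$$

Likewise, $z_{t-1}$ and $z_t$ are joined by a curve of length $O(L^{-3})$. So the $\widetilde f_{j,t-1}$ are valid preconditioners for $X_t$, by Prop. 2.2(ii).

*Proof of (B).* For $g=g_j$ or $f_j$, Prop. 2.2(ii) and (16) show that all but $d^2$ eigenvalues of $g(X_p)^{-1}g(X_t)$ have logarithm of modulus $O(L^{-3})$. Prop. 3.2 applies and adds $O(L^{-3})$ to the relative error at step $p$.

*Proof of (C).* For any step $s$ at which (C) holds, Prop. 3.1(ii) gives

$$M_s:=X_s^{-1/2}\widetilde X_sX_s^{-1/2}=I+Z_s-\mathcal G_s^{-1}Z_s,\qquad\|M_s-I\|_2=O(L^{-4}).\tag{17}$$

In particular $\|M_p\|_2\le2$. With $T=X_t^{-1/2}X_p^{1/2}$, we have

$$E_t=X_t-X_p+M_p-TM_pT^T.$$

Split $T-I=T_1+T_2$, where $T_1$ retains the singular values exceeding 1. By Prop. 2.2(iii), $\operatorname{rank}T_1=O(\ell^2)$, $\|T_2\|=O(\ell)$ and $\|T_2\|_2\le1$. Up to a matrix of rank at most $2\operatorname{rank}T_1$, the matrix $E_t$ equals

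$$X_t-X_p+M_p-(I+T_2)M_p(I+T_2)^T,$$

whose Frobenius norm is $O(\ell)$. By (3) and (16), $\rho(E_t)\le d$. So Prop. 3.3 applies.

Expanding (8) shows that $E_t=Z_p-\mathcal G_t(\widetilde X_p-X_t)$. Hence (15) gives

$$Z_t=Z_p+(\widehat E_t-E_t).$$

The old error is carried over without amplification, and Prop. 3.3 proves (C).

*Proof of (D).* By (B), (R1), Prop. 2.2(i) and Prop. 2.3,

$$H_t^\circ\preceq\widetilde H_t\preceq O(L)H_t^\circ.\tag{18}$$

Thus $\widetilde H_t+\lambda I$ has spectrum in $[1/n,O(L)]$. Also $\widetilde g_{j,t}\asymp\widetilde g_{j,t-1}$, so $\widetilde H_t\asymp\widetilde H_{t-1}$ and the $\widetilde P_{j,t-1}$ are valid preconditioners.

By (B) and its proof, there is $\kappa=1+O(L^{-2})$ such that $\widetilde g_{j,t}-\kappa\widetilde g_{j,p}$ has at most $d^2$ positive eigenvalues. Each is at most 2. Therefore $\widetilde g_{j,t}\preceq\kappa\widetilde g_{j,p}+\Delta_j$, with $\Delta_j\succeq0$ and $\operatorname{Tr}\Delta_j\le2d^2$. Monotonicity of $\Gamma$ gives

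$$\Gamma(\widetilde g_{j,t},\widetilde g_{-j,t})\preceq\kappa^2\Gamma(\widetilde g_{j,p},\widetilde g_{-j,p})+\kappa\Gamma(\widetilde g_{j,p},\Delta_{-j})+\Gamma(\Delta_j,\widetilde g_{-j,t}).$$

Summing, we get $\widetilde H_t\preceq\kappa^2\widetilde H_p+\Delta$, with $\Delta\succeq0$ and $\operatorname{Tr}\Delta=O(Ld^2)$. At most $O(L^3d^2/\lambda)$ eigenvalues of $\Delta$ exceed $\lambda L^{-2}$. On the orthogonal complement of their eigenvectors, the quadratic form of $P_{j,t}^{-1}$ is at most $1+O(L^{-2})$ times that of $P_{j,p}^{-1}$. The same argument works with $p$ and $t$ exchanged. By the minimax principle, Prop. 3.2 applies as specified in (S.3), and (D) follows.

*The gradient error.* Now let $t\ge0$. Put $Z:=\mathcal G_t^\circ(\widetilde X_t-X_t)$ and $T:=(X_t^\circ)^{-1/2}X_t^{1/2}$. Then

$$Z-Z_t=T(M_t-I)T^T-(M_t-I).$$

Since $\|T-I\|=O(L^{-3})$, estimate (17) gives $\|Z-Z_t\|=O(L^{-7})$ in the Frobenius norm. Together with (C), this yields

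$$\|\mathcal B(\widetilde X_t-X_t)\|_{(H_t^\circ)^{-1}}=\|\mathcal R_tZ\|\le\|\mathcal R_tZ_t\|+O(L^{-7})=O(L^{-5}).\tag{19}$$

*Proof of (A) at $t+1$.* Let $h=u_t-u(\nu_t)$. By (R1), (19) and the CG tolerance,

$$u_{t+1}-u(\nu_t)=(I-\widetilde H_t^{-1}H_t^\circ)h+\widetilde H_t^{-1}\xi,\qquad\|\xi\|_{(H_t^\circ)^{-1}}=O(L^{-5}).$$

By (18), the $H_t^\circ$-norm of this vector is at most $(1-c/L)L^{-3}\sqrt{\nu_t}+O(L^{-5})$ for an absolute $c>0$. By (R2) and Prop. 2.2(i), passing to the center and norm of step $t+1$ adds $O(L^{-5})$. The contraction gains a term of order $L^{-4}$, which dominates these errors and the decrease of the radius. Hence $u_{t+1}\in\mathcal N(\nu_{t+1})$.

We used $O(\bar t(\bar tn+L))=O(n^2L^{10})$ probabilistic estimates. Conditionally on a past without failures, each fails with probability $O(e^{-L})$. A union bound completes the proof. □

**Proposition 4.3.** *On the event described in the preceding proof, Alg. 4.1 costs $\widetilde O(n^{5/2+\theta})$ operations.*

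*Proof.* Since $\theta\ge(\omega-2)/2$ and $\omega\le3$, Step (S.0) costs $\widetilde O(n^\omega)\le\widetilde O(n^{5/2+\theta})$. Since $d\le\bar t$, Steps (S.1) and (S.2) cost

$$\widetilde O(\mathsf M(d\sqrt n))\le\widetilde O(d\,n^{2+\theta}).$$

Step (S.3) costs $\widetilde O(n^2k^{\omega-2})$, where $k=\min\{n,d^2n^{1-2\theta}\}$. If $\omega\le\frac52$, then (2) gives

$$k^{\omega-2}\le d\,n^{(1-2\theta)(\omega-2)}=d\,n^\theta.$$

If $\omega\ge\frac52$, it gives

$$k^{\omega-2}\le k^{1/2}n^{\omega-5/2}\le d\,n^{\omega-2-\theta}=d\,n^\theta.$$

In (S.4) we have $\widetilde P_{-L,t}\asymp(\widetilde H_t+\lambda I)^{-1}$ and $\widetilde H_t\succeq I/n$. The preconditioned condition number is $O(n\lambda)=O(n^{2\theta})$. CG thus takes $\widetilde O(n^\theta)$ iterations. Each costs $O(n^2)$, because both matrices are stored.

Step $t\ge1$ therefore costs $\widetilde O(d\,n^{2+\theta})$. Each power of two $d$ occurs at most $\bar t/d$ times, so the values of $d$ sum to $O(\bar t\log\bar t)=\widetilde O(\sqrt n)$. □

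**Theorem 4.4.** *Let $n\ge3$, $\widehat D\in\mathcal S^n$, $U\in\{V,I_n\}$ and $0<\epsilon\le\frac12$. In the arithmetic model of Sect. 1.2, with $\theta$ given by (2), there is a randomized algorithm that uses $\widetilde O(n^{5/2+\theta})$ operations and, with probability at least $1-\epsilon$, returns a feasible point $Y$ of (1) and a vector $u$ with*

$$\|Y-Y^*\|\le\epsilon\|\widehat D\|,\qquad\|u-u^*\|\le\epsilon\|\widehat D\|.$$

*With ordinary matrix multiplication the cost is $\widetilde O(n^3)$.*

*Proof.* The case $\widehat D=0$ is trivial, so normalize $\|\widehat D\|=1$. Start with $\nu=n^2L^6$ and $u=u_{\rm in}(\nu)$. By Prop. 2.1 and (6), $u\in\mathcal N(\nu)$.

While $\sqrt\nu>\epsilon/(4n^2)$, run Alg. 4.1 and halve $\nu$. Abort if an operation is undefined or a phase exceeds the budget of Prop. 4.3. There are $O(L)$ phases, so the failure probability is $O(n^2L^{11}e^{-L})\le\epsilon$.

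At termination, (6) and Prop. 2.1 give $\|u-u^*\|\le(n+1)\sqrt{n\nu}\le\epsilon$. Apply Prop. 3.1(iii) in the units of the last phase. It produces $X'\succeq0$ with $\|X'-X(u,\nu)\|\le\sqrt\nu$ in the original units. Substituting $X'$ in (4) gives $Y'\in\mathcal K^n_-$ with

$$\|Y'-Y^*\|\le(n+3)\sqrt{n\nu}\le2n^{3/2}\sqrt\nu.$$

As in [16, Alg. 4.3], we correct the diagonal by a rank-two term. Set $a:=UU^T\operatorname{diag}Y'$ and $Y:=Y'-\frac12(a\mathbf e^T+\mathbf ea^T)$. Then $JYJ=JY'J$ and $U^T\operatorname{diag}Y=0$, so $Y$ is feasible. Since $\|a\|\le\|Y'-Y^*\|$,

$$\|Y-Y^*\|\le(1+\sqrt n)\|Y'-Y^*\|\le4n^2\sqrt\nu\le\epsilon.\qquad□$$

Qi's dual variable $\mathbf y$ consists of the first $n-1$ entries of $-Vu$, so $\|\mathbf y-\mathbf y^*\|\le\|u-u^*\|$. The theorem therefore supplies the starting point assumed in [16, Prop. 4.2]. If quadratic convergence holds on a ball of radius $r$, then a run with $\epsilon\le r/\|\widehat D\|$ ends in that ball with probability at least $1-\epsilon$. The radius enters the cost only through logarithms.

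## 5. Application to LLE and a Limit on Further Improvement

**5.1. LLE with missing values.** For $N$ data points with $k$ neighbors each, the method LLEMDS [16, Alg. 5.3] solves $N$ instances of ACP of order $k+1$. The cost is estimated there as about $O(Nk^3)$, without a bound on the number of Newton steps. Apply Theorem 4.4 to each instance with parameter $\epsilon/N$. With probability at least $1-\epsilon$, all instances are solved to relative error $\epsilon$ in $Nk^3\log^{O(1)}(Nk/\epsilon)$ operations. With our solver, the estimate thus holds for all data, up to logarithms.

**5.2. ACP computes matrix products.** The exponent 3 cannot be lowered except by a method that is itself a subcubic matrix multiplication algorithm for $0/1$ matrices.

**Proposition 5.1.** *Suppose ACP can be solved to error $n^{-8}\|\widehat D\|$ in $\mathsf T(n)$ operations for all entrywise nonnegative $\widehat D\in\mathcal S^n$ with zero diagonal. Then, for large $q$, two $q\times q$ matrices with entries in $\{0,1\}$ can be multiplied in $\mathsf T(48q)+O(q^2\log q)$ operations, with the same success probability.*

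*Proof.* After rank-one corrections, it suffices to multiply $\pm1$ matrices $B_1,B_2$. Let $G$ be the symmetric $3\times3$ block matrix with $G_{12}=B_1$, $G_{23}=B_2$, and all-ones blocks on the diagonal and in the corners. The $(1,3)$ block of $G^2$ is $B_1B_2$ plus a known matrix.

Put $n=48q$, $\tau=n^{-3}$, $s=\frac12(1,1,-1,-1)^T$, $\Pi=ss^T\otimes I_{12q}$, and

$$N=\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\begin{bmatrix}I&\tau G\\\tau G&-I\end{bmatrix},\qquad C=ss^T\otimes N+2(J-\Pi).$$

Define $\widehat D_{ij}=\frac12(\mathbf e_i-\mathbf e_j)^TC(\mathbf e_i-\mathbf e_j)$. Both $\Pi$ and $J-\Pi$ are orthogonal projectors, $\|N\|_2\le2$, and $\|\Pi(\mathbf e_i-\mathbf e_j)\|\le1$. Hence $0\le\widehat D_{ij}\le2$. Moreover $J\widehat DJ=-C$, so

$$Y(0,0)=\widehat D-\tfrac12ss^T\otimes(|N|-N),\qquad|N|=I_4\otimes(I+\tau^2G^2)^{1/2}.$$

Expanding the square root shows that $Y(0,0)$ is within $O(\tau^4n^4)$ of

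$$Y_0:=\widehat D-\tfrac12ss^T\otimes\big(I-N+\tfrac12\tau^2I_4\otimes G^2\big).$$

The matrix $Y_0$ has constant diagonal, so $\|F(0,0)\|=O(\tau^4n^4)$. Prop. 2.1 gives $\|Y^*-Y_0\|=O(\tau^4n^5)=O(n^{-7})$. The assumed algorithm therefore determines $Y_0$ to within $O(n^{-7})$.

Each entry of $G^2$ is an integer of modulus at most $3q$, and it occurs in $Y_0$ with coefficient $\pm n^{-6}/16$. Binary search recovers it. □

## 6. Conclusion

Qi's local convergence theorem has a global counterpart. ACP and the nearest Euclidean distance matrix problem can be solved to high accuracy, for all data, in nearly cubic total work without fast matrix multiplication. The bound concerns a randomized method in exact arithmetic. Its logarithmic factors are large, and we make no claim about practical speed or floating-point stability. We do not know whether a deterministic method, in particular the original Newton-CG method of [16], satisfies the same bound, or whether $\widetilde O(n^\omega)$ is attainable when $\omega<3$.
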